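\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{problem}[theorem]{Problem}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\diag}{diag}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bB}{\mathbf{B}}
\newcommand{\bC}{\mathbf{C}}
\newcommand{\bD}{\mathbf{D}}
\newcommand{\bF}{\mathbf{F}}
\newcommand{\bI}{\mathbf{I}}
\newcommand{\bL}{\mathbf{L}}
\newcommand{\bM}{\mathbf{M}}
\newcommand{\bQ}{\mathbf{Q}}
\newcommand{\bR}{\mathbf{R}}
\newcommand{\bS}{\mathbf{S}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bu}{\mathbf{u}}
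\newcommand{\bv}{\mathbf{v}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bGamma}{\mathbf{\Gamma}}
\newcommand{\bdelta}{\boldsymbol{\delta}}
\newcommand{\bxi}{\boldsymbol{\xi}}
\newcommand{\btheta}{\boldsymbol{\theta}}
\newcommand{\beps}{\boldsymbol{\varepsilon}}

\title{A Short Proof of the Cycle Space Formula\\ for Linearized Coupled Phase Oscillators\\ with a Uniform Disturbance--Damping Ratio}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A connected network of coupled phase oscillators is considered. It is linearized at a synchronous state with positive line weights and is driven by independent Brownian motions at the nodes. Xi, Wang, Cheng, Lin, van Schuppen and Zhang expressed the asymptotic variance matrix of the phase differences through the cycle space of the graph, assuming that the ratio of the squared disturbance strength to the damping is the same at all nodes. A short proof of their formula is given under the same assumptions. The weighted phase differences satisfy a closed equation whose system matrix is symmetric and proportional to the variance of its noise. Their variance is therefore the integral of an exact derivative, and the cycle space appears as the kernel of the system matrix. No reduction of the state space, Lyapunov equation or pseudoinverse is needed, and the variance is obtained at every finite time as well.
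\end{abstract}

\section{Introduction}\label{sec:intro}
Coupled phase oscillators are a standard model for networks whose units must move in step, such as power grids and multi-agent systems. Under persistent disturbances, the phase differences in the lines of such a network fluctuate around their synchronous values. For small disturbances, the size of these fluctuations is measured, line by line, by the variance matrix of the linearized stochastic system.

The subject of this paper is the main theorem of Xi et al.\ \cite[Theorem 3.9]{Xi}. It concerns a connected graph with positive line weights, in which the disturbance strengths $b_i$ and the damping coefficients $d_i$ satisfy $b_i^2/d_i=\beta$ at all nodes. It states that the asymptotic variance of the suitably weighted phase differences is $\beta/2$ times an orthogonal projection, whose kernel is the weighted cycle space. The same formula appears in \cite{Wang} for oscillators with inertia. The influence of cycles on noisy consensus networks was studied earlier in \cite{Medvedev,ZM,ZSA}.

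The earlier derivations known to us have three stages: the neutral mode is removed to obtain a stable system, the stationary variance of that system is found, and the result is identified as a projection. In \cite{Xi} these stages are a diagonalization of the scaled Laplacian matrix, a Lyapunov equation, and a computation with Moore--Penrose inverses that matches the eigenvectors of an $n\times n$ and an $m\times m$ matrix. If all $d_i=1$, one may instead combine the stationary variance of the deviations from consensus (see, e.g., \cite[Proposition 2.1]{Deng}) with the projection identity for the pseudoinverse of the Laplacian matrix in \cite{SS}. This moves the three stages into the quoted results.

The closest work, and the shortest earlier route known to us for general $d_i$, is that of Zelazo and Mesbahi \cite{ZM} as extended by Foight, Hudoba de Badyn and Mesbahi \cite[Theorem 1 and equation (8)]{FHM1}. They choose a spanning tree, express all lines by those of the tree, and solve the Lyapunov equation of the reduced system by inspection. The formula of \cite{Xi} follows from their solution once the third stage is carried out.

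The proof in this paper needs none of the three stages. All $m$ phase differences are kept as the state, although they are linearly dependent when the graph has cycles. After scaling, the system matrix is $-\bS$ for a symmetric matrix $\bS$, and the noise has variance $\beta\bS$ per unit time. The variance at time $t$ is then
\[
\beta\int_0^t e^{-s\bS}\,\bS\,e^{-s\bS}\,\dd s=\frac{\beta}{2}\big(\bI_m-e^{-2t\bS}\big).
\]
As $t\to\infty$, the exponential tends to the projection onto the kernel of $\bS$, which is the weighted cycle space. Thus the singularity of the system matrix, which the earlier derivations remove, produces the cycle term of the formula.

The ingredients are known. Line coordinates, and the proportionality between their noise variance and an edge Laplacian matrix, are used in \cite{ZM,FHM1}. For $d_i=1$, the matrix $\bS$ is the weighted edge Laplacian of Zelazo and B\"urger \cite{ZB}. That the flow of an edge Laplacian converges to the projection onto the cycle space is a basic fact of combinatorial Hodge theory \cite{ME,Schaub}. The contribution is the observation that, for the unreduced symmetric system, these ingredients give the theorem by one integration. For completeness, short proofs are added for the consequences concerning the network topology and for the results of \cite{Xi} on non-uniform ratios. The proof of the main theorem does not use them.

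Section~\ref{sec:prelim} collects the standard facts that are needed. The model and the results are stated in Section~\ref{sec:results} and illustrated in Section~\ref{sec:case}. The proofs are in Section~\ref{sec:proofs}, and Section~\ref{sec:conclusions} contains closing remarks.

\section{Preliminaries}\label{sec:prelim}
This section fixes the notation for matrices, graphs and linear stochastic systems.

\subsection{Notations}
The identity matrix of size $m$ is $\bI_m$, its $k$th column is $\beps_k$, and $\|\cdot\|$ is the Euclidean norm. For symmetric matrices, $\bA\preceq\bA'$ means that $\bA'-\bA$ is positive semi-definite. The variance (covariance) matrix of a random vector $\bx$ is written $\Var\bx$.

\subsection{Graphs and the Cycle Space}\label{subsec:graphs}
Let $\mathcal{G}$ be a connected undirected graph with nodes $1,\dots,n$ and lines $e_1,\dots,e_m$, where $e_k$ has weight $R_k>0$. Give each line an arbitrary direction. Column $k$ of the \emph{incidence matrix} $\bC\in\mathbb{R}^{n\times m}$ has the entry $1$ at the first node of $e_k$, the entry $-1$ at its second node, and zeros elsewhere. With $\bR=\diag(R_k)$, the \emph{Laplacian matrix} is
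\[
\bL=\bC\bR\bC^\top .
\]
The \emph{cycle space} is $\ker\bC$. Since $\mathcal{G}$ is connected, $\ker\bC^\top$ consists of the constant vectors. Hence $\bC$ has rank $n-1$, and both $\ker\bC$ and the \emph{weighted cycle space}
\[
\ker(\bC\bR^{1/2})=\bR^{-1/2}\ker\bC
\]
have dimension $m-n+1$.

The \emph{vector of a cycle} has the entry $+1$ or $-1$ on each line of the cycle, according to the direction in which the cycle passes through it, and zeros elsewhere. These vectors span $\ker\bC$ \cite[Chapters 4 and 5]{Biggs}. This fact is used only for Corollary~\ref{cor:topology}.

\subsection{The Asymptotic Variance}
Let $\bv$ be a standard vector Brownian motion, and let $\bA$ and $\bM$ be constant matrices. The equation $\dd\bx=\bA\bx\,\dd t+\bM\,\dd\bv$ has the solution
\[
\bx(t)=e^{t\bA}\bx(0)+\int_0^t e^{(t-s)\bA}\bM\,\dd\bv(s).
\]
For a deterministic $\bx(0)$ this vector is Gaussian, and the It\^o isometry gives
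\begin{equation}\label{eq:ito}
\Var\bx(t)=\int_0^t e^{s\bA}\bM\bM^\top e^{s\bA^\top}\dd s;
\end{equation}
see \cite[Section 5.6]{KS}. No stability of $\bA$ is required. The \emph{asymptotic variance} of a process is the limit of its variance matrix as $t\to\infty$, if that limit exists.

\section{Problem Formulation and the Main Results}\label{sec:results}
We first recall the model of \cite{Xi} and then state the results. All proofs are postponed to Section~\ref{sec:proofs}.

\begin{definition}\label{def:model}
A system of coupled phase oscillators on a graph $\mathcal{G}$ is given by
\[
d_i\dot{\delta}_i=\omega_i+\sum_{j=1}^nK_{ij}\sin(\delta_j-\delta_i),\qquad i=1,\dots,n.
\]
Here $d_i>0$ is the damping coefficient and $\omega_i\in\mathbb{R}$ is the natural frequency. The coupling strength $K_{ij}=K_{ji}$ is positive if $(i,j)$ is a line and zero otherwise. A \emph{synchronous state} is a solution $\delta_i(t)=\widetilde\delta_i+\widetilde\omega t$ with real constants $\widetilde\delta_i$ and $\widetilde\omega$, so that
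\begin{equation}\label{eq:sync}
\sum_{j=1}^nK_{ij}\sin(\widetilde\delta_i-\widetilde\delta_j)=\omega_i-d_i\widetilde\omega,
\qquad \widetilde\omega=\frac{\sum_j\omega_j}{\sum_jd_j}.
\end{equation}
\end{definition}

\begin{assumption}\label{ass:network}
The graph is connected, and a synchronous state is given with $|\widetilde\delta_i-\widetilde\delta_j|<\pi/2$ for every line $(i,j)$.
\end{assumption}

Line $e_k=(i,j)$ then has the positive weight $R_k=K_{ij}\cos(\widetilde\delta_i-\widetilde\delta_j)$. Linearize at the synchronous state and add independent Brownian disturbances of strength $b_i>0$ at the nodes. The vector $\bdelta$ of the phase deviations and the vector $\by$ of their differences in the lines satisfy
\begin{equation}\label{eq:system}
\dd\bdelta=-\bD^{-1}\bL\bdelta\,\dd t+\bD^{-1}\bB\,\dd\bv,\qquad
\bdelta(0)=\bdelta_0\in\mathbb{R}^n,\qquad \by=\bC^\top\bdelta,
\end{equation}
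where $\bD=\diag(d_i)$ and $\bB=\diag(b_i)$.

\begin{problem}
Show that $\bQ_y=\lim_{t\to\infty}\Var\by(t)$ exists, and express it by the graph and the parameters.
\end{problem}

The cycle space enters the answer under the following condition.

\begin{assumption}\label{ass:uniform}
The ratio $b_i^2/d_i$ has the same value $\beta>0$ at every node.
\end{assumption}

\begin{theorem}\label{thm:main}
Consider system \eqref{eq:system} under Assumptions~\ref{ass:network} and~\ref{ass:uniform}, and put $\bS=\bR^{1/2}\bC^\top\bD^{-1}\bC\bR^{1/2}$. For every $t\geq0$,
\begin{equation}\label{eq:finite}
\Var\by(t)=\frac{\beta}{2}\,\bR^{-1/2}\big(\bI_m-e^{-2t\bS}\big)\bR^{-1/2}.
\end{equation}
The asymptotic variance exists and, for any orthonormal basis $\bX_1,\dots,\bX_{m-n+1}$ of $\ker(\bC\bR^{1/2})$,
\begin{equation}\label{eq:main}
\bQ_y=\frac{\beta}{2}\,\widehat{\bQ},\qquad
\widehat{\bQ}=\bR^{-1/2}\Big(\bI_m-\sum_{i=1}^{m-n+1}\bX_i\bX_i^\top\Big)\bR^{-1/2}.
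\end{equation}
\end{theorem}

Formula \eqref{eq:main} is \cite[Theorem 3.9]{Xi}. For a tree the sum is empty.

\begin{remark}
The proof shows that the initial state contributes the term $e^{-t\bS}\bR^{1/2}\bC^\top\bdelta_0$ to $\bR^{1/2}\by(t)$, and that $e^{-t\bS}\to\sum_i\bX_i\bX_i^\top$. This term tends to zero because $\bX_i^\top\bR^{1/2}\bC^\top=\mathbf{0}$. Hence $\by(t)$ converges in distribution to the Gaussian law with mean zero and variance $\bQ_y$. For the same reason, \eqref{eq:main} also holds for a random $\bdelta_0$ that is independent of $\bv$ and has finite variance.
\end{remark}

The effect of the topology is described by a partition of the lines.

\begin{definition}
The \emph{blocks} of $\mathcal{G}$ are the classes of the smallest equivalence relation on the lines in which any two lines of a cycle are equivalent. A line that lies on no cycle forms a block by itself and is called a \emph{single line}. The other blocks are called \emph{cycle-clusters}.
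\end{definition}

\begin{corollary}[cf.\ {\cite[Corollary 3.12]{Xi}}]\label{cor:topology}
Under Assumptions~\ref{ass:network} and~\ref{ass:uniform}, let $\sigma_k^2=(\bQ_y)_{kk}$ be the asymptotic variance in line $e_k$.
\begin{itemize}
\item[(i)] If $e_k$ is a single line, then $\sigma_k^2=\beta/(2R_k)$.
\item[(ii)] Let coupling strengths be changed, or lines be added between existing nodes, such that Assumption~\ref{ass:network} still holds. If the block of $e_k$ in the new network contains no changed or added line, then $\sigma_k^2$ is unchanged.
\item[(iii)] If some weights are increased, or lines are added between existing nodes, while the other weights stay fixed, then no $\sigma_k^2$ increases.
\item[(iv)] If the block of $e_k$ is one cycle with line set $\mathcal{E}_c$, then
\[
\sigma_k^2=\frac{\beta}{2}\Big(R_k^{-1}-R_k^{-2}\Big(\sum_{e_l\in\mathcal{E}_c}R_l^{-1}\Big)^{-1}\Big).
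\]
For a cycle of $N$ lines of equal weight $\gamma$, this is $\frac{\beta}{2\gamma}(1-\frac1N)$.
\end{itemize}
\end{corollary}

Finally, Assumption~\ref{ass:uniform} is dropped. The two parts below are Theorems 3.7 and 3.13 of \cite{Xi}. There, part (i) is the first step towards \eqref{eq:main}; here it is not needed for that purpose. A comparison like part (ii) is also made in \cite[Lemma 3]{FHM2}.

\begin{theorem}\label{thm:general}
Consider system \eqref{eq:system} under Assumption~\ref{ass:network}, and put $\bGamma=\diag(b_i^2/d_i)$.
\begin{itemize}
\item[(i)] Let $\bu_1,\dots,\bu_n$ be orthonormal eigenvectors of $\bD^{-1/2}\bL\bD^{-1/2}$, with eigenvalues $0=\lambda_1<\lambda_2\leq\dots\leq\lambda_n$. The asymptotic variance exists and equals
\[
\bQ_y=\bC^\top\bD^{-1/2}\Big(\sum_{i,j=2}^n\frac{\bu_i^\top\bGamma\bu_j}{\lambda_i+\lambda_j}\,\bu_i\bu_j^\top\Big)\bD^{-1/2}\bC .
\]
\item[(ii)] With $\underline\beta=\min_ib_i^2/d_i$ and $\overline\beta=\max_ib_i^2/d_i$,
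\[
\tfrac12\underline\beta\,\widehat{\bQ}\preceq\bQ_y\preceq\tfrac12\overline\beta\,\widehat{\bQ}.
\]
\end{itemize}
\end{theorem}

\section{Case study}\label{sec:case}
The formulas are illustrated on networks that are small enough for calculation by hand.

\begin{example}
Take four nodes and the lines
\[
e_1=(1,2),\quad e_2=(2,3),\quad e_3=(3,4),\quad e_4=(4,1),\quad e_5=(1,3),\quad e_6=(2,4).
\]
Networks (a), (b), (c) and (d) consist of the first three, four, five and six lines, respectively. Set $\omega_i=0$, $d_i=1$ and $b_i^2=\beta$ at all nodes, and $K_{ij}=1$ on all lines. Then $\bR=\bI_m$.
\end{example}

An orthonormal basis of the cycle space of network (d) is
\begin{gather*}
\bX_1=\tfrac12[1,1,1,1,0,0]^\top,\qquad
\bX_2=\tfrac1{\sqrt8}[1,1,-1,-1,-2,0]^\top,\\
\bX_3=\tfrac1{\sqrt8}[-1,1,1,-1,0,-2]^\top .
\end{gather*}
After deletion of the entries of absent lines, $\bX_1$ is a basis for (b) and $\bX_1,\bX_2$ is a basis for (c). Formula \eqref{eq:main} gives Table~\ref{tab:var}.

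\begin{table}[ht]
\centering
\caption{The values of $\sigma_k^2/\beta$ in the four networks.}\label{tab:var}
\smallskip
\begin{tabular}{|c|c|c|c|c|c|c|}
\hline
Network & $e_1$ & $e_2$ & $e_3$ & $e_4$ & $e_5$ & $e_6$\\
\hline
(a) & $1/2$ & $1/2$ & $1/2$ & -- & -- & --\\
(b) & $3/8$ & $3/8$ & $3/8$ & $3/8$ & -- & --\\
(c) & $5/16$ & $5/16$ & $5/16$ & $5/16$ & $1/4$ & --\\
(d) & $1/4$ & $1/4$ & $1/4$ & $1/4$ & $1/4$ & $1/4$\\
\hline
\end{tabular}
\end{table}

First, rows (a) and (b) agree with parts (i) and (iv) of Corollary~\ref{cor:topology}.

Second, no variance grows when a line is added. Adding $e_6$ leaves the variance in $e_5$ unchanged, although both lines belong to one cycle-cluster. The decrease stated in \cite[Corollary 3.12(iii)]{Xi} must therefore be read in the weak sense, as in Corollary~\ref{cor:topology}(iii).

Third, network (d) allows a direct check of \eqref{eq:finite}. There $\bS=\bC^\top\bC$ satisfies $\bS^2=4\bS$, so $\Var\by(t)=\frac{\beta}{8}(1-e^{-8t})\bC^\top\bC$, with diagonal entries $\frac{\beta}{4}(1-e^{-8t})$. On the other hand, line $e_k=(i,j)$ obeys the scalar equation $\dd y_k=-4y_k\,\dd t+\sqrt\beta\,(\dd v_i-\dd v_j)$, which gives the same variance.

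\section{The Proofs}\label{sec:proofs}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Put $\bz=\bR^{1/2}\by$ and $\bF=\bR^{1/2}\bC^\top\bD^{-1/2}$, so that $\bS=\bF\bF^\top$ and $\bL\bdelta=\bC\bR^{1/2}\bz$. Multiplying \eqref{eq:system} on the left by $\bR^{1/2}\bC^\top$ gives
\begin{equation}\label{eq:z}
\dd\bz=-\bS\bz\,\dd t+\bF\bD^{-1/2}\bB\,\dd\bv .
\end{equation}
By Assumption~\ref{ass:uniform}, $\bD^{-1/2}\bB=\sqrt\beta\,\bI_n$. Hence \eqref{eq:ito} yields
\[
\Var\bz(t)=\beta\int_0^te^{-s\bS}\,\bS\,e^{-s\bS}\,\dd s
=-\frac{\beta}{2}\int_0^t\frac{\dd}{\dd s}e^{-2s\bS}\,\dd s
=\frac{\beta}{2}\big(\bI_m-e^{-2t\bS}\big).
\]
This is \eqref{eq:finite}, because $\by=\bR^{-1/2}\bz$.

Since $\bx^\top\bS\bx=\|\bD^{-1/2}\bC\bR^{1/2}\bx\|^2$, the symmetric matrix $\bS$ is positive semi-definite and its kernel is $\ker(\bC\bR^{1/2})$. Complete the vectors $\bX_i$ to an orthonormal basis of eigenvectors of $\bS$. The matrix $e^{-2t\bS}$ fixes each $\bX_i$, and it multiplies each other basis vector by $e^{-2t\lambda}$ with some $\lambda>0$. Thus $e^{-2t\bS}\to\sum_i\bX_i\bX_i^\top$ as $t\to\infty$, and \eqref{eq:main} follows.
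\end{proof}

The main theorem is now proved. For the corollary we use the classical arguments for effective resistances, namely Thomson's principle and Rayleigh's monotonicity law \cite{DS}, and derive what is needed from \eqref{eq:main}.

\begin{proof}[Proof of Corollary~\ref{cor:topology}]
By \eqref{eq:main}, the entry $\widehat{Q}_{kk}$ is the squared distance from $\bR^{-1/2}\beps_k$ to the subspace $\bR^{-1/2}\ker\bC$. That is,
\begin{equation}\label{eq:min}
\sigma_k^2=\frac{\beta}{2}\,\min_{\bxi\in\ker\bC}\ \sum_{l=1}^m\frac{(\beps_k-\bxi)_l^2}{R_l}.
\end{equation}
The vectors of the cycles span $\ker\bC$, and each cycle lies in one block. Therefore the restriction of any $\bxi\in\ker\bC$ to a block, extended by zeros, is again in $\ker\bC$. Restricting $\bxi$ to the block of $e_k$ only deletes terms of the sum. So the minimum may be taken over vectors supported in this block, and it depends only on this block and its weights.

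(i) The only vector of $\ker\bC$ supported in one line is $\bxi=\mathbf{0}$.

(ii) Let $\bC$ be the incidence matrix of the new graph, and let $\mathcal{B}$ be the block of $e_k$ in it. Let $K_l$ and $K_l'$ be the old and new coupling strengths of $e_l$, with $K_l=0$ for an added line. Let $\btheta=\bC^\top\widetilde{\bdelta}$ and $\btheta'=\bC^\top\widetilde{\bdelta}'$ be the phase differences at the two synchronous states. The right-hand sides in \eqref{eq:sync} are the same for both networks, so the vector with entries $K_l\sin\theta_l-K_l'\sin\theta_l'$ is in $\ker\bC$. Its restriction to $\mathcal{B}$ is then also in $\ker\bC$, and is thus orthogonal to $\btheta-\btheta'$. As $K_l=K_l'$ on $\mathcal{B}$, this means
\[
\sum_{e_l\in\mathcal{B}}K_l(\sin\theta_l-\sin\theta_l')(\theta_l-\theta_l')=0 .
\]
The sine is strictly increasing on $(-\pi/2,\pi/2)$, so $\theta_l=\theta_l'$ on $\mathcal{B}$, and the weights in $\mathcal{B}$ are unchanged. Since $\mathcal{B}$ contains no added line, it is also a block of the old graph. Hence the minimum in \eqref{eq:min} is unchanged.

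(iii) A minimizer for the old network, extended by zeros on the added lines, is in the cycle space of the new network. None of its terms in \eqref{eq:min} increases.

(iv) The directions of the lines do not affect $\sigma_k^2$, so direct the lines of $\mathcal{E}_c$ along the cycle. The vectors of $\ker\bC$ supported in $\mathcal{E}_c$ are those with a constant value $a$ there. With $\rho=\sum_{e_l\in\mathcal{E}_c}R_l^{-1}$, the sum in \eqref{eq:min} is $R_k^{-1}-2aR_k^{-1}+a^2\rho$. Its minimum over $a$ is $R_k^{-1}-R_k^{-2}\rho^{-1}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:general}]
Equation \eqref{eq:z} was derived without Assumption~\ref{ass:uniform}. By \eqref{eq:ito},
\begin{equation}\label{eq:general}
\Var\bz(t)=\int_0^t\big(e^{-s\bS}\bF\big)\,\bGamma\,\big(e^{-s\bS}\bF\big)^\top\dd s .
\end{equation}

(i) We have $\bF^\top\bF=\bD^{-1/2}\bL\bD^{-1/2}$, which is positive semi-definite of rank $n-1$. It follows that $\bF\bu_1=\mathbf{0}$ and $\bS\bF\bu_i=\lambda_i\bF\bu_i$, and so
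\[
e^{-s\bS}\bF=\sum_{i=2}^ne^{-\lambda_is}\,\bF\bu_i\bu_i^\top .
\]
Insert this in \eqref{eq:general} and let $t\to\infty$. The term with indices $i,j$ acquires the factor $\int_0^\infty e^{-(\lambda_i+\lambda_j)s}\dd s=(\lambda_i+\lambda_j)^{-1}$. The claim follows from $\bR^{-1/2}\bF=\bC^\top\bD^{-1/2}$.

(ii) Since $\underline\beta\bI_n\preceq\bGamma\preceq\overline\beta\bI_n$, the integral \eqref{eq:general} lies between its values for $\bGamma=\underline\beta\bI_n$ and $\bGamma=\overline\beta\bI_n$. Multiply on both sides by $\bR^{-1/2}$, let $t\to\infty$, and apply Theorem~\ref{thm:main} to the two bounds.
\end{proof}

\section{Conclusions}\label{sec:conclusions}
For a connected linearized network with positive weights and a uniform ratio $b_i^2/d_i$, the cycle space formula of \cite{Xi} follows from the It\^o isometry, one integration and the spectral theorem for one symmetric matrix. The calculation also shows that, for fixed weights and fixed $\beta$, the damping coefficients affect the approach to the limit but not the limit, because they change $\bS$ but not its kernel.

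For non-uniform ratios the noise variance is in general not a multiple of $\bS$. The method then gives the spectral formula and the bounds of Theorem~\ref{thm:general}, but no expression by the cycle space alone.

\end{document}
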